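# Exact worst-case order of inertial forward-backward splitting with exterior penalization and Tikhonov regularization under Hölder conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, we determine how fast the inertial forward-backward penalty algorithm of Qu, Staudigl and Peypouquet can approach the least norm solution of a constrained variational inequality. The forward operator is monotone and Lipschitz, the backward operator is a subdifferential whose domain contains that solution in its interior, and the penalties are convex. We assume that the penalty grows with exponent $\rho\ge2$ and that the Tikhonov central path converges with order $\nu\in(0,1]$, and we put $m=(\rho-1)(2\nu+1)$. We construct one such problem in $\mathbb R^5$ on which, from almost every starting point, the error of the last iterate is not $o(n^{-2\nu/(m+3)})$. This holds for all parameter sequences in which the inertial and Tikhonov parameters lie in $[0,1]$ and the product of stepsize and penalty parameter is bounded. An explicit schedule attains this order on the whole class. If the inertial parameters satisfy $1-\alpha_n\asymp n^{-s}$ with $0\le s<1$, the best worst-case order is exactly $\nu\min\{\frac{1+s}{m+1},\frac{1-s}{2}\}$. For $\rho=2$ and $\nu=1$, inertia bounded away from one gives $n^{-1/4}$, as does no inertia. The choice $1-\alpha_n\asymp n^{-1/3}$ gives the optimal $n^{-1/3}$, and Nesterov's inertia guarantees no algebraic rate.

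## 1 Introduction

Throughout, $\mathcal H$ denotes a real Hilbert space. We study the speed of a splitting method for the constrained inclusion

$$0\in\Phi x:=\mathsf Ax+\mathsf Dx+\mathsf N_{\mathcal C}(x),\tag{P}$$

in which the set $\mathcal C$ is accessible only through penalty operators. We work in the mixed smooth–nonsmooth scenario of Qu, Staudigl and Peypouquet [17], with a subdifferential as backward operator.

> **Standing Hypothesis.**
>
> (SH1) $\mathsf A=\partial h$, where $h$ is proper, convex and lower semicontinuous.
>
> (SH2) $\mathsf D:\mathcal H\to\mathcal H$ is monotone and $\frac1\eta$-Lipschitz.
>
> (SH3) $\mathsf B_1=\nabla\Psi_1$ and $\mathsf B_2=\partial\Psi_2$, where $\Psi_1,\Psi_2\ge0$ are convex, $\nabla\Psi_1$ is $\frac1\mu$-Lipschitz, and $\Psi_2$ is proper and lower semicontinuous. With $\Psi:=\Psi_1+\Psi_2$, the set $\mathcal C:=\Psi^{-1}(0)$ is nonempty.
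>
> (SH4) $\Phi$ is maximally monotone, $\mathcal S:=\operatorname{zer}\Phi\ne\emptyset$, and the least norm element $u^*$ of $\mathcal S$ lies in $\operatorname{int}\operatorname{dom}\mathsf A$.

Starting from $x_0=x_1$, the algorithm of [17] computes, for $n\ge1$,

$$\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ x_{n+1}=J_{\lambda_n(\mathsf A+\beta_n\mathsf B_2)}\big(y_n-\lambda_n(\mathsf Dy_n+\beta_n\mathsf B_1y_n+\varepsilon_ny_n)\big).\end{cases}\tag{IFBT}$$

It is compared there with the *central path* $u^\varepsilon$, the unique zero of $\Phi+\varepsilon\operatorname{Id}$. To speak of rates, we quantify the growth of the penalty and the speed of this path.

**Assumption 1** (the class $\mathcal P(\rho,\nu)$). The numbers $\rho\ge2$ and $\nu\in(0,1]$ are such that

1. for some $\tau>0$, $\Psi(x)\ge\tau\operatorname{dist}(x,\mathcal C)^\rho$ in a neighbourhood of $u^*$;
2. $\|u^\varepsilon-u^*\|=O(\varepsilon^\nu)$ as $\varepsilon\downarrow0$.

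**Assumption 2** (admissible parameters). For all $n$, we have $0\le\alpha_n\le1$, $0<\varepsilon_n\le1$ and $\lambda_n,\beta_n>0$. Moreover, $\gamma:=\sup_n\lambda_n\beta_n<\infty$.

A bound on $\lambda_n\beta_n$ is also imposed in [17] whenever $\mathsf B_1\ne0$. Assumption 2 requires no monotonicity, summability or slow variation. The parameters may depend on the problem, on the starting point and on the iterates.

### 1.1 Motivating examples

*Example 1.1 (Semialgebraic data).* In finite dimension, a problem with semialgebraic data that satisfies the Standing Hypothesis belongs to some $\mathcal P(\rho,\nu)$. The Łojasiewicz inequality provides $\rho$, and the Puiseux expansion of $\varepsilon\mapsto u^\varepsilon$ provides $\nu$. The image inpainting model of [17] is of this kind.

*Example 1.2 (Affine variational inequalities).* In finite dimension, let $h=0$, let $\mathsf D$ be affine, and let $\Psi(x)=\frac12\|(Tx-c)_+\|^2$ for a matrix $T$. Hoffman's bound gives $\rho=2$. The point $u^\varepsilon$ is given by one of finitely many rational functions of $\varepsilon$, one for each face of $\mathcal C$, so $\nu=1$.

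### 1.2 Related work and contribution

Exterior penalization of monotone inclusions was developed in [3, 4, 11] and combined with inertia in [12]. Least norm selection on top of a penalty was studied in [13, 15]. In [17], (IFBT) is analyzed for inertia below $1/3$, the threshold of Alvarez and Attouch [1]. Under summability conditions of Attouch–Czarnecki type, it is shown to converge weakly in the ergodic sense, and strongly to $u^*$ under the interiority condition in (SH4). No rate is given, and the quantitative effect of inertia is left as a question for future work.

The closest rates we know are those of Shafiei, Kungurtsev and Marecek [18], for a non-inertial method for three-level convex minimization. They obtain $O(n^{-1/6})$ under error bounds. When the two lower solution sets are affine they obtain $O(n^{-1/2})$, which is optimal among weights of polynomial type. For two-level problems, rates for values, residuals and gaps are proved in [9, 10]. Nesterov's inertia is compatible with least norm selection in convex minimization without a penalty [19]. Estimates of the type in Assumption 1(2) are derived from source conditions in [16].

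We answer the question of [17] on the class $\mathcal P(\rho,\nu)$. Put

$$m:=(\rho-1)(2\nu+1)>1,\qquad r(s):=\nu\min\Big\{\frac{1+s}{m+1},\frac{1-s}2\Big\}\quad(0\le s<1).$$

The function $r$ has its unique maximum $2\nu/(m+3)$ at $s^*=(m-1)/(m+3)$. Our two results are as follows.

1. There is a single problem of $\mathcal P(\rho,\nu)$ in $\mathbb R^5$ on which, from almost every starting point, no admissible parameters give $\|x_n-u^*\|=o(n^{-2\nu/(m+3)})$. If $1-\alpha_n\asymp n^{-s}$, the error is not $o(n^{-r(s)})$ (Theorem 2.6).
2. For each $s\in[0,1)$, an explicit schedule with $1-\alpha_n\asymp n^{-s}$ gives $\|x_n-u^*\|=O(n^{-r(s)})$ on all of $\mathcal P(\rho,\nu)$, in any Hilbert space (Theorem 3.3).

Hence the largest exponent $r$ for which admissible parameters can guarantee $\|x_n-u^*\|=O(n^{-r})$ on the class is given by the following table.

| Inertia | Exact order | Case $\rho=2$, $\nu=1$ |
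|---|---|---|
| none, or $\sup_n\alpha_n<1$ | $\nu/(m+1)$ | $1/4$ |
| $1-\alpha_n\asymp n^{-s}$, $0\le s<1$ | $r(s)$ | $\min\{\frac{1+s}4,\frac{1-s}2\}$ |
| unrestricted in $[0,1]$ | $2\nu/(m+3)$ | $1/3$ |
| $1-\alpha_n=O(1/n)$ | no positive order | no positive order |

In particular, inertia in the range of [17] cannot improve the worst-case order. Inertia tending to one at an intermediate speed does improve it, although $\mathsf D$ is neither a gradient nor cocoercive.

The exponents have a simple heuristic explanation. Accuracy $\varepsilon^\nu$ requires $\beta\gtrsim\varepsilon^{-m}$, hence $\lambda\lesssim\varepsilon^m$. A rotation is stable only if $\lambda\lesssim(1-\alpha)^2\varepsilon$. Finally, the contraction per step, $\lambda\varepsilon/(1-\alpha)$, must be at least of order $1/n$. The difficulty is to prove the resulting bounds when the parameters oscillate, so that the iterates need not follow any regularization path.

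Rotations are the classical obstruction to weak damping [5, 6]. The weights in Lemma 2.1 are a finite-horizon version of those of Attouch and Cabot [2]. The energy in Section 3 is of the kind used in [8, 14].

Section 2 constructs the test problem and proves the lower bounds. Section 3 uses the central path to prove the matching upper bounds.

## 2 Asymptotic analysis and lower bounds

### 2.1 Preliminaries

For a scalar sequence $(X_n)$, write

$$\dot X_n:=X_n-X_{n-1},\qquad\hat X_n:=X_n+\alpha_n\dot X_n,\qquad\mathcal LX_n:=X_{n+1}-\hat X_n=\dot X_{n+1}-\alpha_n\dot X_n.$$

We use $t_\pm:=\max\{\pm t,0\}$ and $\sigma_n:=\lambda_n\varepsilon_n\le\lambda_n$.

**Lemma 2.1.** *Fix $N$, and define $t_{N-1}:=1$ and $t_n:=1+\alpha_{n+1}t_{n+1}$ for $n<N-1$. For every real sequence $(Z_n)$ and $1\le l<N$,*

$$\sum_{n=l}^{N-1}t_n(Z_{n+1}-\alpha_nZ_n)=\sum_{n=l}^{N-1}Z_{n+1}-\alpha_lt_lZ_l.$$

*Proof.* On the left, $Z_N$ has coefficient $1$. For $l\le n<N-1$, $Z_{n+1}$ has coefficient $t_n-\alpha_{n+1}t_{n+1}=1$. ∎

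### 2.2 The test problem

Identify $\mathbb R^5$ with $\mathbb C\times\mathbb R^3$ and write $x=(\zeta,w,\xi,z)$. Let

$$\rho^*:=\frac\rho{\rho-1},\qquad q:=2+\frac1\nu,\qquad b:=\frac{1-1/q}{\rho-1}\in(0,1).$$

Take $h=\Psi_2=0$ and

$$\mathsf Dx:=\big(-20i\zeta,\ \phi(w+1),\ -1,\ 0\big),\qquad\phi(t):=\operatorname{sgn}(t)\min\{|t|^{1/\nu},1\}.$$

The penalty is $\Psi_1(x):=\psi(\xi,z):=\psi_0(\xi)+\psi_1(\xi,z)$, where

$$\psi_0(\xi):=\max_{0\le p\le1}\Big\{p\xi-\frac{p^{\rho^*}}{\rho^*}\Big\},\qquad\psi_1(\xi,z):=\max_{(p_1,p_2)\in\mathcal K}\Big\{p_1\xi-p_2z-\frac{p_1^{\rho^*}+p_2^{\rho^*}}{\rho^*}\Big\},$$

and $\mathcal K:=\{(p_1,p_2):p_1\ge0,\ p_1^{1+b}\le p_2\le1\}$.

The coordinate $\zeta$ rotates, and $w$ records the Tikhonov bias. The operator $\mathsf D$ pushes $\xi$ out of $\mathcal C$, and the restoring force of the penalty makes $z$ drift along the solution set.

**Lemma 2.2.** *This problem belongs to $\mathcal P(\rho,\nu)$, and $u^*=(0,-1,0,0)$. We have $\partial_\xi\psi\ge0\ge\partial_z\psi$ everywhere. If $0<e\le1$ and $|\xi|,|z|\le e$, then*

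$$\partial_\xi\psi\le2\xi_+^{\rho-1},\qquad\text{and}\qquad-\partial_z\psi\ge2^{-\rho-1}\xi^{1-1/q}\,\partial_\xi\psi\quad\text{whenever }\xi>(8e)^q.\tag{2.1}$$

*Proof.* The operator $\mathsf D$ is monotone and Lipschitz. The set $\mathcal K\subset[0,1]^2$ is compact and convex, and $p^{\rho^*}/\rho^*$ is strongly convex on $[0,1]$. So $\psi_0$ and $\psi_1$ are convex with Lipschitz gradients. We have $\psi_0'(\xi)=\min\{\xi_+,1\}^{\rho-1}$ and $\nabla\psi_1=(p_1,-p_2)$, where $(p_1,p_2)$ is the unique maximizer. This gives the signs.

Both functions are nonnegative and vanish when $\xi\le0\le z$. Testing $\psi_1$ with $p_1=0$ gives $\psi\ge(\xi_+^\rho+z_-^\rho)/\rho$ whenever $\xi_+,z_-\le1$. By convexity, $\mathcal C=\{\xi\le0\le z\}$, and Assumption 1(1) holds.

Since $\mathsf D$ is monotone and continuous on $\mathbb R^5$, $\Phi$ is maximally monotone. Its zero set is $\mathcal S=\{(0,-1,0,z):z\ge0\}$. For $\varepsilon\le1$ we have $u^\varepsilon=(0,t-1,0,0)$, where $t\in(0,1)$ solves $t^{1/\nu}=\varepsilon(1-t)$. Hence $\|u^\varepsilon-u^*\|\le\varepsilon^\nu$.

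To prove (2.1), write $p_1=T^{\rho-1}$, so that $p_1^{\rho^*-1}=T$. If $p_1>0$, it can be decreased within $\mathcal K$, so $\xi-T\ge0$. Thus $T\le\xi_+$, which gives the first inequality.

Now let $\xi>(8e)^q$ and suppose that $T\le\xi/2$. Increasing $p_1$ alone would increase the objective, so $p_2=p_1^{1+b}$, with $p_1<1$. The right derivative of the objective along the curve $p\mapsto(p,p^{1+b})$ is nonpositive at $p_1$. Therefore

$$\frac\xi2\le\xi-T\le(1+b)\,T^{1-1/q}\,(z+T^{1+b})\le4e\,\xi^{1-1/q}.$$

This contradicts $\xi>(8e)^q$. So $T>\xi/2$, and

$$-\partial_z\psi=p_2\ge T^{\rho-1+1-1/q}\ge2^{-\rho}\xi^{\rho-1}\xi^{1-1/q}.$$

Combining this with the first inequality gives the second. ∎

### 2.3 Asymptotic properties of the iterates

For the rest of Section 2, $x_n=(\zeta_n,w_n,\xi_n,z_n)$ is generated by (IFBT) on the test problem, with admissible parameters and $\zeta_1\ne0$. Put

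$$f_n:=\lambda_n\beta_n\partial_\xi\psi(\hat\xi_n,\hat z_n)\ge0,\qquad g_n:=-\lambda_n\beta_n\partial_z\psi(\hat\xi_n,\hat z_n)\ge0.$$

The iteration reads

$$\begin{aligned}\mathcal L\zeta_n&=(20i\lambda_n-\sigma_n)\hat\zeta_n,&\qquad\mathcal Lw_n&=-\sigma_n\hat w_n-\lambda_n\phi(\hat w_n+1),\\ \mathcal L\xi_n&=\lambda_n-f_n-\sigma_n\hat\xi_n,&\qquad\mathcal Lz_n&=g_n-\sigma_n\hat z_n.\end{aligned}\tag{2.2}$$

We first study the rotation through its squared radius and its angular momentum. Define

$$Q_n:=|\zeta_n|^2,\qquad K_n:=\operatorname{Im}(\bar\zeta_n\dot\zeta_n)=\operatorname{Im}(\bar\zeta_{n-1}\zeta_n),\qquad k_n:=K_{n+1}-\alpha_nK_n.$$

**Lemma 2.3.** *For all $n\ge1$,*

$$\mathcal LQ_n\ge\tfrac23|\dot\zeta_{n+1}|^2-2\sigma_n|\hat\zeta_n|^2,\tag{2.3}$$

$$\dot Q_n\ge-\tfrac1{10}K_n,\qquad|\zeta_{n-1}|\le1.1\,|\zeta_n|,\qquad k_n\ge10\lambda_nQ_n.\tag{2.4}$$

*In particular, $\zeta_n\ne0$ and $K_n\ge0$ for all $n$.*

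*Proof.* Let $v:=\alpha_n\dot\zeta_n$ and $\Delta:=\mathcal L\zeta_n$. We have

$$|\hat\zeta_n|^2=Q_n+\alpha_n\dot Q_n+\alpha_n(1+\alpha_n)|\dot\zeta_n|^2,\qquad Q_{n+1}=(1-2\sigma_n)|\hat\zeta_n|^2+|\Delta|^2.$$

Since $\alpha_n(1+\alpha_n)\ge2\alpha_n^2$, it follows that

$$\mathcal LQ_n\ge2|v|^2+|\Delta|^2-2\sigma_n|\hat\zeta_n|^2.$$

This implies (2.3), because $|\dot\zeta_{n+1}|^2=|v+\Delta|^2\le\frac32(2|v|^2+|\Delta|^2)$.

Next,

$$k_n=\operatorname{Im}(\bar\zeta_n\Delta)=20\lambda_n|\hat\zeta_n|^2-\operatorname{Im}(\bar v\Delta).$$

As $\sigma_n\le\lambda_n$, we get $\mathcal LQ_n+k_n/10\ge2|v|^2+|\Delta|^2-|v||\Delta|/10\ge0$. Since $\dot Q_1=K_1=0$, induction gives $\dot Q_n+K_n/10\ge0$.

In particular, $|\zeta_{n-1}|^2-|\zeta_n|^2\le|\zeta_{n-1}||\zeta_n|/10$, which gives $|\zeta_{n-1}|\le1.1|\zeta_n|$. Hence $|K_n|\le1.1Q_n$ and $\dot Q_n\ge-0.21Q_n$.

The number $\bar\zeta_n\hat\zeta_n$ has imaginary part $\alpha_nK_n$ and real part $Q_n+\frac{\alpha_n}2(\dot Q_n+|\dot\zeta_n|^2)\ge0.89Q_n$. Thus

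$$k_n=20\lambda_n\operatorname{Re}(\bar\zeta_n\hat\zeta_n)-\sigma_n\alpha_nK_n\ge(17.8-1.1)\lambda_nQ_n.\qquad∎$$

Suppose from now on that $x_n\to u^*$. For $0<R\le|\zeta_1|/2$, let $N$ be the first index with $|\zeta_N|<R$, and let $N_0$ be the last index before $N$ with $|\zeta_{N_0}|\ge2R$. We call $[N_0,N]$ the *passage at level $R$*. Since $0<|\zeta_{N_0}|\le2.2R$, we have $N_0\to\infty$ as $R\to0$.

When a passage is fixed, **we divide $Q_n$, $K_n$ and $k_n$ by $R^2$** and keep their names. The inequalities (2.4) are unchanged, and

$$Q_n\ge1\ \ (n<N),\qquad Q_N<1,\qquad Q_{N_0}\ge4,\qquad Q_n<4\ \ (N_0<n\le N).$$

Let $N_0\le n<N$. Since $(1-\sigma_n)^2+400\lambda_n^2\ge1-2\lambda_n+400\lambda_n^2\ge399/400$, the bound $Q_{n+1}<4$ gives $|\hat\zeta_n|^2\le5R^2$. It also gives $K_{n+1}^2\le4|\dot\zeta_{n+1}|^2/R^2$. So (2.3) becomes

$$\mathcal LQ_n\ge\tfrac16K_{n+1}^2-10\sigma_n\qquad(N_0\le n<N).\tag{2.5}$$

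The next lemma shows that the Tikhonov steps must pay both for halving the radius and for the angular momentum. The sequence $X$ will be a combination of the other three coordinates. The weights $t_n$ are those of Lemma 2.1.

**Lemma 2.4.** *Let $(X_n)$ and $(\varphi_n)$ be real sequences with $|X_n|\le1/8$ for $N_0\le n\le N$ and $\mathcal LX_n\ge10\sigma_n-\varphi_n$ for $N_0<n<N$. Then there is an index $N_1$ with $N_0<N_1<N$ such that*

$$1+G\le12\sum_{n=N_1}^{N-1}t_n\varphi_n,\qquad\text{where }G:=\sum_{n=N_1}^{N-1}t_nK_{n+1}^2.$$

*Proof.* We choose $N_1$ so that the velocity inherited from earlier iterations is controlled. Let $N'$ be the first index after $N_0$ with $Q_{N'}<3$. By (2.4), $Q_n\ge3/1.21>2.4$ on $[N_0,N']$, so $N'<N$. Since

$$Q_{N'}-Q_{N_0}<-1<X_{N'}-X_{N_0},$$

some $N_1\in(N_0,N']$ satisfies $\dot X_{N_1}\ge\dot Q_{N_1}$. For $Y:=Q+X$, we then have

$$\dot Y_{N_1}\ge2\dot Q_{N_1}\ge-K_{N_1}/5,\qquad Y_{N_1}-Y_N\ge2.4-1-\tfrac14=1.15.$$

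Put $\ell:=\alpha_{N_1}t_{N_1}K_{N_1}$. By (2.5) and Lemma 2.1 with $Z=\dot Y$,

$$\frac G6-\sum_{n=N_1}^{N-1}t_n\varphi_n\le\sum_{n=N_1}^{N-1}t_n\mathcal LY_n\le-1.15+\frac\ell5.$$

Let $\pi_n:=\alpha_{N_1}\cdots\alpha_n$. Then $K_{n+1}\ge\pi_nK_{N_1}$, because $k_n\ge0$, and $t_n\pi_n=\sum_{j=n}^{N-1}\pi_j$. Hence

$$G\ge K_{N_1}^2\sum_{n=N_1}^{N-1}\pi_n\sum_{j=n}^{N-1}\pi_j\ge\frac12K_{N_1}^2\Big(\sum_{n=N_1}^{N-1}\pi_n\Big)^2=\frac{\ell^2}2.$$

So $\ell/5\le\sqrt{2G}/5\le G/12+6/25$. We conclude that $\sum t_n\varphi_n\ge G/12+0.91$. ∎

### 2.4 Lower bounds for all admissible parameters

**Proposition 2.5.** *Suppose that $x_n\to u^*$. For the passage $[N_0,N]$ at level $R$, put*

$$e:=3\sup_{n\ge N_0}\|x_n-u^*\|,\qquad\delta:=e^{1/\nu}.$$

*There is $c>0$, depending only on $\rho,\nu,\gamma$, such that the following hold for all sufficiently small $R$ and all $\vartheta\in(0,1]$.*

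1. $N\delta^{(m+3)/2}\ge c$.
2. *If $\alpha_n\le1-\vartheta$ on the passage, then $N\delta^{m+1}\ge c\,\vartheta$.*
3. *If $\alpha_n\ge1-\vartheta$ on the passage, then $\delta^2(\vartheta N+1+\log N)\ge c$.*

*Proof.* Take $R$ so small that $e\le10^{-3}$. For $n>N_0$ we have $\|y_n-u^*\|\le e$, and hence $\phi(\hat w_n+1)\le\delta$. Constants $C$ depend only on $\rho,\nu,\gamma$. Unlabelled sums run over $N_1\le n<N$.

**Step 1: only small penalty forces are useful.** Since $e^q=\delta^{2\nu+1}$, the numbers

$$d:=(2^{\rho+5}e)^q,\qquad\Lambda:=2\gamma d^{\rho-1}$$

satisfy $d\le C\delta$ and $\Lambda\le C\delta^m$. For $N_0<n<N$, put $f_n^\circ:=f_n$ if $\hat\xi_n\le d$, and $f_n^\circ:=0$ otherwise. By (2.1),

$$0\le f_n^\circ\le\Lambda,\qquad f_n^\circ>0\ \Rightarrow\ 0<\hat\xi_n\le d.\tag{2.6}$$

If $\hat\xi_n>d$, then (2.1) and $q-1=1+1/\nu\ge2$ give

$$g_n\ge2^{-\rho-1}(2^{\rho+5}e)^{q-1}f_n\ge320\,e\,\delta f_n.$$

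Define

$$X_n:=20(w_n+1+\delta\xi_n)+\frac{z_n}{16e}.$$

On the passage, $|X_n|\le40e+1/16\le1/8$. For $N_0<n<N$, (2.2) gives

$$\mathcal LX_n\ge\Big(20(1-e-\delta e)-\frac1{16}\Big)\sigma_n-20\delta f_n+\frac{g_n}{16e}\ge10\sigma_n-20\delta f_n^\circ.$$

Apply Lemma 2.4 to obtain $N_1$ and $G$. Now set $f_n^\circ:=0$ for all $n<N_1$, and define

$$U_1:=0,\qquad U_{n+1}:=\alpha_nU_n+f_n^\circ\quad(1\le n<N).$$

Then $U_{N_1}=0$, and Lemma 2.1 gives

$$1+G\le240\,\delta\sum U_{n+1}.\tag{2.7}$$

Under the hypothesis of (2), $U_n\le\Lambda/\vartheta$ by induction. So (2.7) gives $\vartheta\le240\,\delta N\Lambda$, which proves (2).

**Step 2: the velocity $U$ is dominated by the angular momentum.** We claim that

$$U_n\le K_n+V\quad(n\le N),\qquad V:=2\sqrt{\Lambda d}+3\Lambda\le C\delta^{(m+1)/2}.\tag{2.8}$$

Only finitely many indices have $|\hat\xi_n|>9$, and for each of them $Q_n=|\zeta_n|^2/R^2\to\infty$ as $R\to0$. For small $R$ we therefore have $1+|\hat\xi_n|\le10Q_n$ for all $1\le n<N$. By (2.2) and (2.4),

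$$\mathcal L\xi_n\le k_n-f_n^\circ\qquad(1\le n<N).\tag{2.9}$$

The sequence $W_n:=U_n-K_n$ satisfies $W_{n+1}=\alpha_nW_n+f_n^\circ-k_n$. Since $W_1=\dot\xi_1=0$, induction gives $\dot\xi_n\le-W_n$ for $n\le N$.

Let $V_0:=\sqrt{\Lambda d}$, and suppose that $W_n>V_0$ for some $n\le N$. Let $l<n$ be the last index with $W_l\le V_0$. Then $W_{l+1}\le V_0+\Lambda$. For $l<j\le n$ we have $W_j>0$ and $\dot\xi_j<-V_0$.

At a step $j$ with $l<j<n$, the sequence $W$ can increase only if $f_j^\circ>k_j$, and then by at most $\Lambda$. At such a step, (2.6), (2.9) and $\dot\xi_j<0$ give

$$\xi_j\ge\hat\xi_j>0,\qquad\xi_{j+1}=\hat\xi_j+\mathcal L\xi_j\le d.$$

Any two such steps $j_1<j_2$ therefore satisfy

$$(j_2-j_1-1)V_0\le\xi_{j_1+1}-\xi_{j_2}<d.$$

So there are at most $d/V_0+2$ of them, and $W_n\le V_0+\Lambda(d/V_0+3)=V$. This proves (2.8).

**Step 3: a cubic speed limit.** Let $\tilde U_n:=(U_n-V)_+$. Then $\tilde U_{N_1}=0$, $\tilde U_n\le K_n$ and $\tilde U_{n+1}\le\alpha_n\tilde U_n+\Lambda$. For $a,a'\ge0$ we have $a^3-a'^3\le3a^2(a-a')_+$. Hence

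$$\tilde U_{n+1}^3-\alpha_n\tilde U_n^3\le\tilde U_{n+1}^3-(\alpha_n\tilde U_n)^3\le3\Lambda K_{n+1}^2.$$

Lemma 2.1 yields $\sum\tilde U_{n+1}^3\le3\Lambda G$. By (2.7) and Hölder's inequality,

$$1+G\le240\,\delta\Big(NV+N^{2/3}(3\Lambda G)^{1/3}\Big).$$

Divide by $1+G$ and use $G^{1/3}\le1+G$. With $\chi:=N\delta^{(m+3)/2}$, this gives $1\le C(\chi+\chi^{2/3})$, which proves (1).

**Step 4: weak damping.** Apply Lemma 2.4 again, now with $X_n:=20(w_n+1)$ and $\varphi_n:=20\delta\lambda_n$. Its hypotheses follow from (2.2). Let $N_1$ and $G$ denote the new quantities. Since $10\lambda_n\le k_n$ for $n<N$, Lemma 2.1 and the Cauchy–Schwarz inequality give

$$2\sqrt G\le1+G\le24\,\delta\sum t_nk_n\le24\,\delta\sum K_{n+1}\le24\,\delta\sqrt G\,\Big(\sum t_n^{-1}\Big)^{1/2}.$$

Here $G>0$, so $144\,\delta^2\sum t_n^{-1}\ge1$. Under the hypothesis of (3), for $1\le j\le N-N_1$,

$$t_{N-j}\ge\frac{1-(1-\vartheta)^j}\vartheta\ge\frac j{1+j\vartheta}.$$

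Thus $\sum t_n^{-1}\le\vartheta N+1+\log N$, which proves (3). ∎

**Theorem 2.6.** *Let $\rho\ge2$ and $0<\nu\le1$. Run (IFBT) on the test problem of Section 2.2, with parameters satisfying Assumption 2 and a starting point with $\zeta_1\ne0$. Then*

$$\limsup_{n\to\infty}n^r\|x_n-u^*\|>0$$

*in each of the following cases, where $s\in[0,1)$:*

1. $r=\dfrac{2\nu}{m+3}$, *with no further condition;*
2. $r=\dfrac{\nu(1+s)}{m+1}$, *if $\liminf_n n^s(1-\alpha_n)>0$;*
3. $r=\dfrac{\nu(1-s)}2$, *if $\limsup_n n^s(1-\alpha_n)<\infty$.*

*In particular, if $1-\alpha_n=O(1/n)$, the error is not $O(n^{-r})$ for any $r>0$.*

*Proof.* Suppose that $\|x_n-u^*\|=o(n^{-r})$. Let $[N_0^{(j)},N^{(j)}]$ be the passage at level $2^{-j}$, for large $j$.

Since $|\zeta_{N^{(j)}-1}|\ge2^{-j}$, we have $N^{(j)}=O(2^{j/r})$. Hence $N^{(j)}\le2^{1+1/r}N^{(j-1)}$ for infinitely many $j$. By definition, $N_0^{(j)}\ge N^{(j-1)}-1$. Along these passages, $N\to\infty$ and $N=O(N_0)$, so that

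$$\delta=o(N^{-r/\nu}).$$

In case (1), this contradicts Proposition 2.5(1). In case (2), it contradicts Proposition 2.5(2), with $\vartheta$ a small multiple of $N^{-s}$. In case (3), it contradicts Proposition 2.5(3), with $\vartheta=O(N_0^{-s})=O(N^{-s})$.

The last assertion follows from case (3) by taking $s$ close to $1$. ∎

*Remark 2.1.* The bound $\varepsilon_n\le1$ is only a normalization. To treat $\varepsilon_n\le\bar\varepsilon$, multiply $\mathsf D$ and $\Psi_1$ by $\bar\varepsilon$. The iterates are then those of the test problem with parameters $(\alpha_n,\bar\varepsilon\lambda_n,\beta_n,\varepsilon_n/\bar\varepsilon)$.

## 3 Central path and matching upper bounds

We now consider an arbitrary problem of $\mathcal P(\rho,\nu)$ in $\mathcal H$. By (SH4), $h$ is continuous at $u^*\in\mathcal C$. The sum rule [7] then shows that the resolvent in (IFBT) is the proximal map of $\lambda_n(h+\beta_n\Psi_2)$.

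### 3.1 A gap function along the central path

For $\varepsilon\in(0,1]$, set $\beta:=\varepsilon^{-m}$, $g^\varepsilon:=\mathsf Du^\varepsilon+\varepsilon u^\varepsilon$, and

$$F_\varepsilon(x):=h(x)-h(u^\varepsilon)+\langle g^\varepsilon,x-u^\varepsilon\rangle+\beta\Psi(x).$$

This function is convex and vanishes at $u^\varepsilon$. By the definition of $u^\varepsilon$, there is $p^\varepsilon\in\mathsf N_{\mathcal C}(u^\varepsilon)$ with $-g^\varepsilon-p^\varepsilon\in\partial h(u^\varepsilon)$. Thus

$$h(x)-h(u^\varepsilon)+\langle g^\varepsilon,x-u^\varepsilon\rangle\ge-\langle p^\varepsilon,x-u^\varepsilon\rangle\qquad\forall x\in\mathcal H.\tag{3.1}$$

A maximally monotone operator is locally bounded in the interior of its domain [7]. Since $u^\varepsilon\to u^*$, the vectors $p^\varepsilon$ stay bounded as $\varepsilon\downarrow0$, as observed in [17].

**Lemma 3.1.** *There is $C_1>0$ such that, for all sufficiently small $\varepsilon$ and all $x\in\mathcal H$,*

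$$F^+_\varepsilon(x):=F_\varepsilon(x)+\frac\varepsilon8\|x-u^\varepsilon\|^2+C_1\varepsilon^{1+2\nu}\ge\frac\beta2\Psi(x).$$

*Proof.* By (3.1), it suffices to show that $\Gamma\ge-C_1\varepsilon^{1+2\nu}$, where

$$\Gamma(x):=\frac\beta2\Psi(x)+\frac\varepsilon8\|x-u^\varepsilon\|^2-\langle p^\varepsilon,x-u^\varepsilon\rangle.$$

Fix $R>0$ such that Assumption 1(1) holds on the closed ball of radius $2R$ about $u^*$. Take $\varepsilon$ so small that $\|u^\varepsilon-u^*\|\le R$. We have $\langle p^\varepsilon,x-u^\varepsilon\rangle\le\|p^\varepsilon\|\operatorname{dist}(x,\mathcal C)$ and

$$\sup_{t\ge0}\Big\{\|p^\varepsilon\|t-\frac{\beta\tau}2t^\rho\Big\}\le C_1\beta^{-1/(\rho-1)}=C_1\varepsilon^{1+2\nu}$$

for a suitable $C_1$. Hence $\Gamma(x)\ge\frac\varepsilon8\|x-u^\varepsilon\|^2-C_1\varepsilon^{1+2\nu}$ whenever $\|x-u^\varepsilon\|\le R$.

For small $\varepsilon$, this makes $\Gamma$ positive on the boundary of that ball. Since $\Gamma$ is convex and $\Gamma(u^\varepsilon)=0$, it is positive outside the ball as well. ∎

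### 3.2 An energy estimate for constant parameters

Let $L:=1+1/\eta$, and let $\varepsilon$ be as in Lemma 3.1. Consider parameters with

$$\beta=\varepsilon^{-m},\qquad\alpha=1-2\theta,\qquad0<\theta\le\frac12,\qquad0<\lambda\le\min\Big\{\frac\mu{2\beta},\frac{\theta^2\varepsilon}{3L^2}\Big\}.\tag{3.2}$$

For $n\ge2$, define the finite quantity

$$\mathcal E_n:=\frac\lambda{\theta^2}F^+_\varepsilon(x_n)+\|x_n-u^\varepsilon\|^2+\frac1{\theta^2}\|x_n-x_{n-1}\|^2.$$

**Lemma 3.2.** *If the steps $n,\dots,n+j-1$ of (IFBT) use the constant parameters (3.2), then*

$$\mathcal E_{n+j}\le12\exp\Big(-\frac{j\lambda\varepsilon}{12\theta}\Big)\mathcal E_n+96\,C_1\varepsilon^{2\nu}.$$

*Proof.* Drop the index $\varepsilon$ from $u^\varepsilon$, $F_\varepsilon$ and $F_\varepsilon^+$. Put

$$v_n:=x_n-x_{n-1},\qquad\Delta_n:=\mathsf Dy_n+\varepsilon y_n-g^\varepsilon,\qquad\bar x:=(1-\theta)x_n+\theta u.$$

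The proximal step minimizes a $1$-strongly convex function. Moreover,

$$\Psi_1(x_{n+1})-\Psi_1(\bar x)\le\langle\nabla\Psi_1(y_n),x_{n+1}-\bar x\rangle+\frac1{2\mu}\|x_{n+1}-y_n\|^2.$$

Combining these facts with $\lambda\beta\le\mu/2$ and $F(\bar x)\le(1-\theta)F(x_n)$, we obtain

$$\begin{aligned}&2\lambda F(x_{n+1})+2\lambda\langle\Delta_n,x_{n+1}-\bar x\rangle+\tfrac12\|x_{n+1}-y_n\|^2\\&\qquad\le2\lambda(1-\theta)F(x_n)+\|y_n-\bar x\|^2-\|x_{n+1}-\bar x\|^2.\end{aligned}\tag{3.3}$$

Let

$$P_n:=\|v_n+\theta(x_{n-1}-u)\|^2+\theta^2\|x_{n-1}-u\|^2.$$

We have $x_{n+1}-\bar x=v_{n+1}+\theta(x_n-u)$ and $y_n-\bar x=(1-\theta)v_n+\theta(x_{n-1}-u)$. Expanding the squares gives

$$\|y_n-\bar x\|^2-\|x_{n+1}-\bar x\|^2=P_n-P_{n+1}-2\theta(1-\theta)\|v_n\|^2.\tag{3.4}$$

Next, $\langle\Delta_n,y_n-u\rangle\ge\varepsilon\|y_n-u\|^2$ and $\|\Delta_n\|\le L\|y_n-u\|$, while

$$x_{n+1}-\bar x=\theta(y_n-u)+(x_{n+1}-y_n)+(1-\theta)\alpha v_n.$$

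By (3.2), $2\lambda^2L^2(1+1/\theta)\le\lambda\theta\varepsilon$. Young's inequality therefore gives

$$2\lambda\langle\Delta_n,x_{n+1}-\bar x\rangle\ge\lambda\theta\varepsilon\|y_n-u\|^2-\tfrac12\|x_{n+1}-y_n\|^2-\tfrac\theta2\|v_n\|^2.\tag{3.5}$$

Set

$$E_n:=2\lambda F(x_n)+P_n+2\lambda C_1\varepsilon^{1+2\nu},\qquad\kappa:=\lambda\varepsilon/\theta.$$

Note that $\lambda\varepsilon\le\theta^2/3$, so $\kappa\le\theta$, and that $\|y_n-u\|^2\ge\frac12\|x_n-u\|^2-\|v_n\|^2$. Inserting (3.4) and (3.5) into (3.3), we find

$$\begin{aligned}E_{n+1}&\le E_n-2\lambda\theta F^+(x_n)-\tfrac{\lambda\theta\varepsilon}4\|x_n-u\|^2-\tfrac\theta4\|v_n\|^2+2\lambda\theta C_1\varepsilon^{1+2\nu}\\&\le E_n-\tfrac\kappa4\theta^2\mathcal E_n+2\kappa\theta^2C_1\varepsilon^{2\nu}.\end{aligned}$$

It remains to compare $E_n$ with $\mathcal E_n$. Write $P_n=\|a\|^2+\|a'\|^2$, where

$$a=(1-\theta)v_n+\theta(x_n-u),\qquad a'=\theta(x_n-u)-\theta v_n.$$

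Then $v_n=a-a'$ and $\theta(x_n-u)=\theta a+(1-\theta)a'$. By Cauchy–Schwarz, $P_n$ and $\theta^2\|x_n-u\|^2+\|v_n\|^2$ are within a factor $3$ of each other. Since

$$E_n=2\lambda F^+(x_n)+P_n-\tfrac{\lambda\varepsilon}4\|x_n-u\|^2,\qquad\tfrac{\lambda\varepsilon}4\le\tfrac{\theta^2}{12},$$

we get $\frac14\theta^2\mathcal E_n\le E_n\le3\theta^2\mathcal E_n$. Consequently,

$$E_{n+1}\le(1-\kappa/12)E_n+2\kappa\theta^2C_1\varepsilon^{2\nu}.$$

Iterating this inequality and returning to $\mathcal E$ proves the lemma. ∎

### 3.3 Strong convergence with the optimal order

Fix $s\in[0,1)$ and write $r:=r(s)\in(0,\frac12]$. Choose $M\ge1$ so large that

$$\Theta:=\min\Big\{\mu M^{m+1},\frac{M^2}{6L^2}\Big\}\quad\text{satisfies}\quad12\cdot2^{m+3}\exp(-\Theta/12)\le\frac14.$$

For $2^k\le n<2^{k+1}$, define

$$\begin{gathered}\alpha_n:=1-2^{-ks},\qquad\varepsilon_n:=\min\{1,M2^{-kr/\nu}\},\qquad\beta_n:=\varepsilon_n^{-m},\\ \lambda_n:=\min\Big\{\frac\mu{2\beta_n},\frac{(1-\alpha_n)^2\varepsilon_n}{12L^2}\Big\}.\end{gathered}\tag{3.6}$$

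These parameters are admissible and monotone, and they depend only on $\rho,\nu,s,\mu,\eta$. They satisfy $n^{-s}\le1-\alpha_n\le2n^{-s}$.

**Theorem 3.3.** *Let the Standing Hypothesis and Assumption 1 hold, and let $s\in[0,1)$. From every starting point, the sequence generated by (IFBT) with the parameters (3.6) satisfies*

$$\|x_n-u^*\|=O\big(n^{-r(s)}\big).$$

*Proof.* Take $k$ large, and let $\varepsilon,\beta,\lambda$ and $\theta=2^{-ks-1}$ be the parameters of the $k$-th block. They satisfy (3.2). Since $(m+1)r/\nu\le1+s$ and $2r/\nu\le1-s$,

$$\frac{2^k\lambda\varepsilon}\theta=\min\Big\{\mu\,2^{k(1+s)}\varepsilon^{m+1},\frac{2^{k(1-s)}\varepsilon^2}{6L^2}\Big\}\ge\Theta.\tag{3.7}$$

We next estimate the change of energy between two blocks. Write $u,g,F$ for $u^\varepsilon,g^\varepsilon,F_\varepsilon$, and let primes refer to block $k+1$. Then

$$\beta\le\beta'\le2^m\beta,\qquad\theta'\ge\theta/2,\qquad\lambda'/\theta'^2\le\min\{1,4\lambda/\theta^2\}.$$

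Assumption 1(2) and $\nu\le1$ give $\|u'-u\|+\|g'-g\|=O(\varepsilon^\nu)$.

Since $u'\in\mathcal C$, inequality (3.1) gives $h(u')-h(u)+\langle g,u'-u\rangle\ge0$. It follows that

$$F'(x)\le F(x)+(\beta'-\beta)\Psi(x)+\langle g'-g,x-u'\rangle.$$

By Lemma 3.1, $\beta\Psi\le2F^+$. With Young's inequality, we obtain, uniformly in $x$,

$$(F')^+(x)\le2^{m+1}F^+(x)+\|x-u'\|^2+O(\varepsilon^{2\nu}).$$

Also $\|x-u'\|^2\le2\|x-u\|^2+O(\varepsilon^{2\nu})$. At $n=2^{k+1}$, therefore,

$$\mathcal E'_n\le2^{m+3}\mathcal E_n+O(\varepsilon^{2\nu}).\tag{3.8}$$

Let $\mathcal A_k$ be the energy at $n=2^k$, computed with the parameters of block $k$. Lemma 3.2, (3.7), (3.8) and the choice of $M$ give

$$\mathcal A_{k+1}\le\tfrac14\mathcal A_k+O(4^{-kr}).$$

Since $4^{-r}\ge\frac12$, we get $\mathcal A_k=O(4^{-kr})$. By Lemma 3.2, $\mathcal E_n=O(4^{-kr})$ throughout block $k$. Finally,

$$\|x_n-u^*\|\le\sqrt{\mathcal E_n}+\|u^\varepsilon-u^*\|=O(2^{-kr})=O(n^{-r}).\qquad∎$$

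Theorems 2.6 and 3.3 together establish the table in Section 1.2. The choice $s=0$ in (3.6) gives $\alpha_n\equiv0$ and the first row. The choice $s=s^*$ gives the third row.

*Remark 3.1.* For $\rho=2$ and $\nu=1$, the optimal schedule has

$$\beta_n\asymp n,\qquad\lambda_n\asymp n^{-1},\qquad\varepsilon_n\asymp1-\alpha_n\asymp n^{-1/3}.$$

## 4 Conclusion

We have determined the worst-case order of the last iterate of (IFBT) for problems with Hölderian penalty growth and a Hölderian central path. Inertia bounded away from one leaves this order at $\nu/(m+1)$. Inertia with $1-\alpha_n\asymp n^{-(m-1)/(m+3)}$ raises it to $2\nu/(m+3)$. No admissible parameters do better, even if they are tuned to the problem at hand.

The lower bounds concern the scheme (IFBT), rather than all methods that use the same operators, and they hold along a subsequence of the iterates. They apply to every class that contains the test problem, including the general monotone setting of [17]. The upper bounds use that $\mathsf A$, $\mathsf B_1$ and $\mathsf B_2$ derive from convex functions. We do not know whether inertia can improve the order when $\mathsf A$ is an arbitrary maximally monotone operator.
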